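# Learning rate schedules are universal for deep ReLU networks at the edge of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Which networks can gradient descent reach from a fixed initialization when only the learning rates are free? For a linear model, every schedule that fits the data gives the same predictor. We answer the question for ReLU networks of any depth at least three in the kernel regime given by a zero initial output layer and a large output scale. There is a sharp transition at the stability threshold $\eta_*$. If the rates are capped below $\eta_*$, every interpolating run ends near the kernel predictor. If they may vary in an arbitrarily small interval around $\eta_*$, full-batch gradient descent can be steered arbitrarily close to every interpolant in the span of the active features. For wide Gaussian networks it can approximate any continuous function that fits the data. Along these runs the tangent kernel and the Tangent Sensitivity are constant up to an arbitrarily small relative error. The Rademacher complexity of the reachable predictors therefore jumps from zero to its maximum at $\eta_*$.

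## 1 Introduction and related work

An over-parametrized network can fit its training data in many ways, and many of them predict badly. A common explanation of why training succeeds anyway is that gradient descent visits only a small part of the model class. Rácz, Petreczky, Csertán and Daróczy [1] made this idea concrete. They introduced the set $Traj(\theta_0)$ of parameters reachable from $\theta_0$, on a fixed training set, under some learning rate schedule, and bounded the Rademacher complexity of its intersection with a ball around $\theta_0$. Their bound depends on the Tangent Sensitivity [2], on a Taylor remainder, and on an assumed bound for the accumulated products of learning rates and loss derivatives. It leaves open how large the reachable set actually is.

For linear least squares the answer is classical: the interpolant found does not depend on the step sizes [3]. Networks whose tangent kernel stays nearly constant [4, 5] follow their linearization when the rate is below the stability threshold [6]. Above the threshold the loss spikes or oscillates and the parameters drift towards lower sharpness [7–10]. Large steps are known to change the learned predictor in particular ways, by promoting feature learning [11] or by changing the implicit regularizer of diagonal linear networks [12]. These works describe particular runs, rather than the range of outcomes over all schedules.

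Results showing that an optimizer has little implicit bias usually vary something else. Vardi and Shamir [13] vary the training set. Gronich and Vardi [14] show that, for slowly decaying schedules, Adam on narrow linear networks reaches open sets of directions as the initialization varies. Shumailov et al. [15] manipulate stochastic gradient descent experimentally through the order of the data. Sharma [16] does vary the schedule, and proves shattering lower bounds for iteration counts on specially constructed objectives. We know of no earlier result that determines which predictors of a generic deep network are reachable through the schedule alone.

### 1.1 Our contribution

Informally, we prove that an arbitrarily small variation of the learning rate can decide all predictions away from the training set. The data, the initialization and the loss are fixed, and every step uses the exact full gradient. The result holds even with a single training example. The argument has four ingredients.

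- We view training as a control system whose only input is the learning rate. A controlled loss spike, which we call an excursion, acts as an analytic map on the set of global minima.
- Varying the rates inside one excursion moves the output weights in all directions of a Krylov space.
- For almost every deep ReLU network satisfying our width assumptions, this space contains every direction that the training data leave undetermined.
- An excursion also produces an unwanted displacement, which can be much larger than the variation we control. We cancel it to any order using further excursions whose signs follow the Thue–Morse sequence.

Two ideas come from control theory. The first is to build a control of maximal rank one step at a time, which goes back to Krener; see [17] for discrete time. The second is Sussmann's use of a symmetry to cancel obstructions to local controllability [18]. We also use Poincaré's limit formula for an unstable curve.

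## 2 Problem setup

### 2.1 Notations

The training set is $D=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^{n_{in}}$ and label vector $y\ne0$. Let $\sigma(t)=\max(t,0)$. A biasless network of depth $L\ge3$ has hidden layers

$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1})\in\mathbb R^{m_l},\qquad l=1,\dots,L-1.$$

Write $u=(W_1,\dots,W_{L-1})$ and $\varphi(u,x)=h_{L-1}$. The network function is

$$f(\theta,x)=\kappa\,\langle a,\varphi(u,x)\rangle,\qquad \theta=(a,u)\in\mathbb R^P.$$

Training starts at $\theta_0=(0,u_0)$, with a zero output layer as in [19]. All layers are trained by

$$\theta_t=\theta_{t-1}-\eta(t)\nabla\mathcal L(\theta_{t-1}),\qquad \mathcal L(\theta)=\frac1{2\kappa^2}\sum_{i=1}^n\big(f(\theta,x_i)-y_i\big)^2 .$$

Large $\kappa$ is the lazy, or kernel, regime of [5]. By homogeneity it is equivalent to omitting the factor $\kappa$ and multiplying the initial weights by $\kappa^{1/L}$, up to the unit in which learning rates are measured.

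Near $\theta_0$, a neuron of the last hidden layer whose preactivation is negative on all training inputs receives no gradient and keeps output weight zero. We delete such neurons and let $m$ be the number that remain. Let $\Phi(u)$ be the $n\times m$ matrix with rows $\varphi(u,x_i)^\top$, and put $\Phi=\Phi(u_0)$. The stability threshold is

$$\eta_*=2/\lambda,\qquad \lambda=\lambda_{\max}(\Phi\Phi^\top).$$

For $c\in\mathbb R^m$ let $f_c(x)=\langle c,\varphi(u_0,x)\rangle$. This function interpolates when $\Phi c=y$. The *kernel predictor* is $f_{\Phi^+y}$, where $\Phi^+$ is the pseudoinverse. We write $\|\cdot\|_\infty$ for the supremum over the unit sphere $\mathbb S$, and $B_\varepsilon(\theta_0)$ for the open Euclidean ball.

### 2.2 Tangent Sensitivity along a run

**Definition 1.** An *$\varepsilon$-run* is a run of gradient descent with an eventually constant, positive schedule such that

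$$|\eta(t)-\eta_*|\le\varepsilon\quad\text{and}\quad\theta_t\in B_\varepsilon(\theta_0)\qquad\text{for all }t,$$

and $\theta_t$ converges to a point $\theta_\infty$ of zero loss.

The Tangent Sensitivity of [1, 2] is the matrix $S(\theta,x)=\partial_x\nabla_\theta f(\theta,x)$. If no preactivation vanishes at $(u_0,x_i)$, then near $\theta_0$ the matrix $S(\theta,x_i)/\kappa$ is a polynomial in $\theta$ that does not depend on $\kappa$. Also, uniformly on $\mathbb S$,

$$\kappa^{-2}\langle\nabla_\theta f(\theta,x),\nabla_\theta f(\theta,x')\rangle=\langle\varphi(u,x),\varphi(u,x')\rangle+O(\|a\|^2).$$

Thus the Tangent Sensitivity on the training set and the tangent kernel change by a relative amount $O(\varepsilon)$ during an entire $\varepsilon$-run.

## 3 The reachable predictors

We make three assumptions on the initialization.

**Assumption 2.** No preactivation vanishes at a training input.

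This lets us treat the activation patterns of the training inputs as constant near $\theta_0$.

**Assumption 3.** The vectors $h_{L-2}(x_1),\dots,h_{L-2}(x_n)$ are linearly independent. Some set $J$ of $n$ columns of $\Phi$ forms an invertible matrix $\Phi_J$ such that $\Phi_J\Phi_J^\top$ has positive entries.

This is an over-parametrization condition. Positivity means that any two training inputs activate a common neuron of $J$.

**Assumption 4.** Each training input activates at least $m$ neurons of layer $L-2$.

For random weights this asks that the last hidden layer be narrower than the previous one by a constant factor. All three assumptions hold with high probability in the setting of Corollary 6.

**Theorem 5.** *Fix the data and an architecture of depth $L\ge3$. For Lebesgue-almost every $u_0$ satisfying Assumptions 2–4, the following hold.*

*(a) Let $0<\bar\eta<\eta_*$. There is $C$ such that, for all large $\kappa$, every run with rates in $(0,\bar\eta]$ converges. If the limit has zero loss, as it does when $\sum_t\eta(t)=\infty$, then*

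$$\|f(\theta_\infty,\cdot)-f_{\Phi^+y}\|_\infty\le C\kappa^{-2}.$$

*(b) For every $\varepsilon>0$ there are $\rho,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and every $c$ with $\Phi c=y$ and $\|c\|\le\rho\kappa$, some $\varepsilon$-run satisfies*

$$\|f(\theta_\infty,\cdot)-f_c\|_\infty\le\varepsilon\|c\|.$$

Part (a) is the standard lazy training argument [5, 6], included to show that the threshold is exact. Part (b) is new. For wide random networks the functions $f_c$ approximate every continuous interpolant, which gives the following consequence.

**Corollary 6.** *Let $n_{in}\ge2$ and $L\ge3$, and let the inputs lie on $\mathbb S$ with $x_i\ne\pm x_k$ for $i\ne k$. Draw the entries of $W_l$ independently from $\mathcal N(0,2/m_{l-1})$, where $m_0=n_{in}$. Fix $\delta>0$. Each statement below holds with probability at least $1-\delta$ if $m_{L-1}$ is large enough and the other widths are then large enough.*

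*(i) Fix $\zeta>0$ and a continuous $f^\star:\mathbb S\to\mathbb R$ with $f^\star(x_i)=y_i$. For every $\varepsilon>0$ and all large $\kappa$, some $\varepsilon$-run satisfies $\|f(\theta_\infty,\cdot)-f^\star\|_\infty<\zeta$.*

*(ii) Fix a finite nonempty test set $\mathcal T\subset\mathbb S$ disjoint from the training inputs. Let $\mathcal F(\bar\eta)$ consist of the predictors, clipped to $[-1,1]$, at the zero-loss limits of runs with rates in $(0,\bar\eta]$. Its Rademacher complexity satisfies*

$$\lim_{\kappa\to\infty}R_{\mathcal T}(\mathcal F(\bar\eta))=\begin{cases}0,&\bar\eta<\eta_*,\\ 1,&\bar\eta>\eta_*.\end{cases}$$

In particular, one schedule classifies the whole test set correctly and another misclassifies all of it. Both fit the training data. Their learning rates, tangent kernels and training-set Tangent Sensitivities agree up to relative error $O(\varepsilon)$ at every step. The Taylor remainder at the end of the runs we construct is also small, namely $O(\varepsilon\|c\|)$. Of the three quantities in the bound of [1], only the accumulated products of rates and loss derivatives can tell these runs apart.

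Theorem 5(b) follows from a criterion that applies to any architecture with a linear output layer. Suppose that $\Phi$ has rank $n$ and that $\lambda$ is a simple eigenvalue of $\Phi\Phi^\top$, with unit eigenvector $v$. Let $\Pi$ be the orthogonal projection onto $\ker\Phi$. Define

$$e=\Phi^\top v/\sqrt\lambda,\qquad \Xi=D_u\big(\Phi(u)^\top v\big)\big|_{u_0},\qquad Q=\Xi\Xi^\top,$$

where $v$ is held fixed in the derivative.

**Proposition 7.** *Let $\Phi(u)$ be any matrix function that is real analytic near $u_0$ and has these rank and eigenvalue properties. Suppose that*

$$\langle v,y\rangle\ne0\qquad\text{and}\qquad \operatorname{span}\{(\Pi Q)^ke:k\ge1\}=\ker\Phi. \tag{1}$$

*For every $\varepsilon>0$ there are $\rho,\kappa_0>0$ such that, whenever $\kappa\ge\kappa_0$, $\Phi c=y$ and $\|c\|\le\rho\kappa$, some $\varepsilon$-run satisfies $\|\kappa a_\infty-c\|\le\varepsilon\|c\|$.*

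The idea is that $\kappa$ enters the dynamics only through the rescaled labels $y/\kappa$. Below the threshold, all motion has size $O(1/\kappa)$. Just above it, the residual can be amplified to a small size that does not depend on $\kappa$. Nonlinear terms then move $\Pi a$ by a small fixed amount, which the factor $\kappa$ magnifies. The main difficulty is to show that the attainable values of $\Pi a$ fill a neighbourhood of zero. Appendix B gives the complete proof, and Appendices A and C prove Corollary 6.

## 4 Discussion and future work

We have determined the interpolating predictors that gradient descent can reach in the kernel regime. A nearly constant tangent kernel does not by itself make a network a kernel machine. Likewise, no bound that is uniform over schedules and depends continuously only on the normalized kernel and Tangent Sensitivity can certify good test predictions. Some restriction on the schedule or on the history of the residuals is needed.

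The result has limits. It concerns the square loss and large output scale at fixed widths. We do not prove it for the infinite-width limit at unit scale, where activation patterns change during an excursion. The schedule depends on the data, the initialization and the target, and we give no explicit bound on $\kappa_0$ or on the running time. During a spike, the training error reaches a small multiple of $\kappa$.

It would be interesting to know how the reachable set grows with the permitted number and height of the spikes, and what remains reachable with a monotone warm-up followed by a decay.

## Appendix A. Rademacher complexity

For $\mathcal T=\{z_1,\dots,z_N\}$ and independent uniform signs $s_i$, the Rademacher complexity is

$$R_{\mathcal T}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^Ns_if(z_i).$$

**Proof of Corollary 6(ii).** Appendix C verifies the assumptions of Theorem 5 and proves part (i) of the corollary. If $\bar\eta<\eta_*$, Theorem 5(a) puts the whole class within $C\kappa^{-2}$ of one function, so its complexity is at most $C\kappa^{-2}$.

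For the other case, choose for each of the $2^N$ sign vectors a continuous interpolant with values $2s_i$ at $z_i$. Apply part (i) to each, with $\zeta=1$, and take a union bound. If $\bar\eta>\eta_*$, choose $\varepsilon<\bar\eta-\eta_*$. For large $\kappa$ the clipped class then realizes every sign vector. ∎

## Appendix B. Proof of Theorem 5

Put $F(\theta)=\Phi(u)a$. For $b\in\mathbb R^n$ define

$$G^b_\eta(\theta)=\theta-\eta\,DF(\theta)^\top(F(\theta)-b).$$

Gradient descent is the case $b=y/\kappa$. All constants below are independent of $\kappa$. If $\theta'=G_\eta^b(\theta)$, the residuals $r=F(\theta)-b$ and $r'=F(\theta')-b$ satisfy

$$r'=(I-\eta\tilde K)r,\qquad \tilde K=\Big(\int_0^1DF(\theta+s(\theta'-\theta))\,ds\Big)DF(\theta)^\top. \tag{2}$$

Here $\tilde K\to\Phi\Phi^\top$ as $\theta,\theta'\to\theta_0$.

For ReLU networks, Assumption 2 makes $F$ a polynomial near $\theta_0$. By Assumption 3 and the Perron–Frobenius theorem, the eigenvalues of $\Phi\Phi^\top$ satisfy $\lambda=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$.

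### B.1 Below the threshold

Let $2\beta=\min(\lambda_n,\,2/\bar\eta-\lambda)>0$. For $0<\eta\le\bar\eta$ we have $\|I-\eta\Phi\Phi^\top\|\le1-2\beta\eta$. In a fixed neighbourhood of $\theta_0$, equation (2) therefore gives $\|r_t\|\le(1-\beta\eta(t))\|r_{t-1}\|$. Summing,

$$\sum_t\eta(t)\|r_{t-1}\|\le\|y\|/(\beta\kappa).$$

The path has length $O(1/\kappa)$, so for large $\kappa$ it stays in that neighbourhood and converges. If $\sum_t\eta(t)=\infty$, then $r_t\to0$.

The gradient in $u$ is $O(\|a\|\|r\|)$, hence $u_t-u_0=O(\kappa^{-2})$. Since $\Pi\nabla_a\mathcal L=\Pi(\Phi(u)-\Phi)^\top r$, it follows that $\Pi a_t=O(\kappa^{-3})$. At a zero-loss limit we also have $\kappa\Phi a_\infty=y+O(\kappa^{-2})$. Thus $\kappa a_\infty=\Phi^+y+O(\kappa^{-2})$. The map $\varphi(u,x)$ is locally Lipschitz in $u$, uniformly on $\mathbb S$, and Theorem 5(a) follows. ∎

### B.2 Excursions

Sections B.2–B.4 use only the hypotheses of Proposition 7. Choose an interval $\mathcal I=[\eta_-,\eta_+]$ of length at most $\varepsilon$, with $\eta_-<\eta_*<\eta_+$, so short that

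$$\eta\lambda-1>0\quad\text{and}\quad \eta\lambda-1>|1-\eta\lambda_i|\qquad(\eta\in\mathcal I,\ i\ge2). \tag{3}$$

For $p$ near $\theta_0$, let $\lambda(p)$ and $\mathbf e(p)$ be the top eigenvalue and unit eigenvector of $DF(p)^\top DF(p)$. They are analytic in $p$, with the sign fixed by $\mathbf e(\theta_0)=(e,0)$. Put $\mu=\mu(p)=\eta_+\lambda(p)-1>1$.

For a word $w=(w_1,\dots,w_k)$ write $G_w^b=G^b_{w_k}\circ\dots\circ G^b_{w_1}$. Let $G_\infty^b=\lim_k(G^b_{\eta_-})^k$. Taking $b=F(p)$, define

$$\gamma(p,\alpha)=\lim_{k\to\infty}(G^b_{\eta_+})^k\big(p+(-\mu)^{-k}\alpha\,\mathbf e(p)\big),\qquad E_{\alpha,w}(p)=G_\infty^b\big(G_w^b(\gamma(p,\alpha))\big).$$

The *excursion* $E_{\alpha,w}$ amplifies the top mode to amplitude $\alpha$, takes the steps $w\in[0,\eta_+]^P$, and returns to zero loss. Let $\tau(a,u)=(-a,u)$.

**Lemma 8.** *These limits exist and are analytic for $(\theta,b)$ and $(p,\alpha)$ near $(\theta_0,0)$, and $\gamma(p,\alpha)=p+\alpha\mathbf e(p)+O(\alpha^2)$. The map $(p,\alpha,w)\mapsto E_{\alpha,w}(p)$ is analytic near $\{\theta_0\}\times\{0\}\times[0,\eta_+]^P$, and*

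$$E_{0,w}=\mathrm{id},\qquad F\circ E_{\alpha,w}=F,\qquad \tau E_{\alpha,w}\tau=E_{-\alpha,w}. \tag{4}$$

*Proof.* We extend all maps holomorphically and prove uniform convergence on complex neighbourhoods. Since $\|I-\eta_-\Phi\Phi^\top\|<1$, equation (2) shows that $G_{\eta_-}^b$ contracts residuals by a fixed factor near $\theta_0$. Each step has length $O(\|r\|)$. Orbits that start close enough therefore stay close and converge uniformly to points with $F=b$.

Write $G=G_{\eta_+}^{F(p)}$, and let $\gamma_k$ be the $k$-th term in the definition of $\gamma$. Choose $M$ with $\mu(\theta_0)<M<\mu(\theta_0)^2$. On a small complex ball around $\theta_0$ we have $\|DG\|\le M$ and $M|\mu|^{-2}\le\varrho<1$. We claim that, for $p$ in a smaller ball and small $\alpha$,

$$\|\gamma_{k+1}(p,\alpha)-\gamma_k(p,\alpha)\|\le C|\alpha|^2\varrho^k.$$

Because $G(p)=p$ and $DG(p)\mathbf e(p)=-\mu\mathbf e(p)$, the two terms are images under $G^k$ of points at distance at most $C|\alpha|^2|\mu|^{-2k}$. For $j<k$, the $j$-th iterates of these points are $\gamma_{j+1}(p,(-\mu)^{j-k}\alpha)$ and $\gamma_j(p,(-\mu)^{j-k}\alpha)$. By induction on $k$ they lie within $O(|\alpha|)$ of $p$, with a constant independent of $k$, and hence in the ball. The bound $\|DG\|\le M$ proves the claim. Summing over $k$ gives convergence and the expansion of $\gamma$.

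The first two identities in (4) follow from the definitions. From $F\circ\tau=-F$ we get $\tau G^b_\eta\tau=G^{-b}_\eta$, $\lambda(\tau p)=\lambda(p)$ and $\mathbf e(\tau p)=-\tau\mathbf e(p)$. The last sign is determined at $p=\theta_0$. These identities give the third. ∎

An excursion involves infinitely many steps, so we must show that actual runs approximate it. Fix a small radius $R\le\varepsilon$. Call a run *admissible* if its rates lie in $\mathcal I$ and eventually equal $\eta_-$, and its iterates stay in $B_R(\theta_0)$. By (2), an admissible run is an $\varepsilon$-run. Let $\mathcal M_\kappa$ be the closure of the set of limits of admissible runs.

**Lemma 9.** *If $R$ is small enough, there is $R'>0$, independent of $\kappa$, such that*

$$p\in\mathcal M_\kappa\cap B_{R'}(\theta_0),\quad|\alpha|<R',\quad w\in\mathcal I^P\quad\Longrightarrow\quad E_{\alpha,w}(p)\in\mathcal M_\kappa.$$

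*Proof.* By continuity we may assume that $p$ is the limit of an admissible run $(\theta_j)$ and that $\alpha\ne0$. Note that $F(p)=y/\kappa$.

*The run approaches $p$ along the top mode.* Since $\langle v,y\rangle\ne0$, we can choose $\omega>0$ such that $y$ lies in the cone

$$\{r\ne0:\ \|r-\langle r,v\rangle v\|\le\omega|\langle r,v\rangle|\}.$$

The inequalities (3) are strict, so for small $R$ every update (2) with $\eta\in\mathcal I$ preserves this cone. It contains $r_0=-y/\kappa$, and hence every $r_j$.

Let $v(p)$ be the top eigenvector of $DF(p)DF(p)^\top$. Let $t_j$ be the ratio of the norms of the components of $r_j$ orthogonal and parallel to $v(p)$. The cone condition keeps $t_j$ bounded, since $v(p)$ is close to $v$. Along the run $\tilde K\to DF(p)DF(p)^\top$, so (2) and (3) give $t_{j+1}\le\varrho' t_j+o(1)$ with $\varrho'<1$. Hence $t_j\to0$, and $r_{j+1}=(1-\eta_-\lambda(p))r_j+o(\|r_j\|)$. The residuals decay geometrically, so for large $j$

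$$\theta_j-p=\eta_-\sum_{i\ge j}DF(\theta_i)^\top r_i=\lambda(p)^{-1}DF(p)^\top r_j+o(\|r_j\|)=s_j\big(\mathbf e(p)+o(1)\big),$$

where $s_j\ne0$ and $s_j\to0$.

*Setting the amplitude.* Choose $k_j\to\infty$ with $(-\mu)^{-k_j}\alpha/s_j\in[1,\mu^2)$. Two steps with a common rate $\eta\in[2/\lambda(p),\eta_+]\subset\mathcal I$ multiply the top mode by $(1-\eta\lambda(p))^2$, which takes every value in $[1,\mu^2]$. So two steps from $\theta_j$ lead to a point

$$\theta_j'=p+(-\mu)^{-k_j}\big(\alpha\mathbf e(p)+o(1)\big).$$

*Amplification.* For $G=G_{\eta_+}^{F(p)}$, the matrix $DG(p)$ is symmetric with norm $\mu$. Hence $\|DG(\theta)\|\le\mu(1+C\|\theta-p\|)$. For $\|z\|$ below a fixed constant,

$$\prod_{i=0}^{k-1}\big(1+2C\mu^{i-k}\|z\|\big)\le2\qquad\text{for all }k.$$

Induction on $i$ gives $\|G^i(p+\mu^{-k}z)-p\|\le2\mu^{i-k}\|z\|$ for $i\le k$. The same product shows that $z\mapsto G^k(p+\mu^{-k}z)$ is $2$-Lipschitz. Consequently $G^{k_j}(\theta_j')\to\gamma(p,\alpha)$.

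Continue from $G^{k_j}(\theta_j')$ with the word $w$, and then with $\eta_-$ forever. All new iterates are within $O(|\alpha|)$ of $p$. For small $R'$ and large $j$, the resulting runs are therefore admissible. Their limits tend to $E_{\alpha,w}(p)$. ∎

### B.3 One excursion moves the output weights in every direction

Let $\pi(a,u)=\Pi a$, and define

$$Z(\alpha,w)=\big(D_pE_{\alpha,w}(\theta_0)\big)^{-1}\,\partial_wE_{\alpha,w}(\theta_0).$$

By (4), the inverse exists for small $\alpha$, uniformly in $w$.

**Lemma 10.** *There are an interior point $w^*$ of $\mathcal I^P$ and an integer $\nu\ge1$ such that, as $\alpha\downarrow0$, the map $\pi Z(\alpha,w^*):\mathbb R^P\to\ker\Phi$ has a right inverse of norm $O(\alpha^{-\nu})$.*

*Proof.* We may assume $\ker\Phi\ne0$. Here $b=F(\theta_0)=0$, so the relevant loss is $\ell(a,u)=\frac12a^\top A(u)a$, with $A(u)=\Phi(u)^\top\Phi(u)$. Define the Krylov space

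$$\mathcal K(\theta)=\operatorname{span}\{(\nabla^2\ell(\theta))^k\,\nabla\ell(\theta):k\ge0\}.$$

*Step 1: the Krylov space at the top of the spike.* Put $q=\gamma(\theta_0,\alpha)$, $\mathbf e=(e,0)$, $g=\nabla\ell(q)$ and $H=\nabla^2\ell(q)$. Then $H=H_0+\alpha H_1+O(\alpha^2)$, where

$$H_0=\begin{pmatrix}\Phi^\top\Phi&0\\0&0\end{pmatrix},\qquad H_1=\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix},\qquad \Gamma\xi=(\partial_\xi A)(u_0)\,e.$$

Let $\Pi_\alpha$ be the spectral projection of $H$ onto the eigenvalues that tend to zero with $\alpha$. It is a polynomial in $H$, so it preserves $\mathcal K(q)$. Moreover $\Pi_\alpha=\Pi_0+O(\alpha)$, where $\Pi_0=\operatorname{diag}(\Pi,I)$. Since $H_0\Pi_0=\Pi_0H_0=0$,

$$H\Pi_\alpha=\Pi_\alpha H\Pi_\alpha=\alpha\,\Pi_0H_1\Pi_0+O(\alpha^2).$$

Expanding $\nabla\ell(\theta_0)=0$ around $q$ gives

$$g=H(q-\theta_0)-\tfrac12\alpha^2H_1\mathbf e+O(\alpha^3).$$

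As $\Pi_0\mathbf e=0$, we have $\Pi_\alpha(q-\theta_0)=O(\alpha^2)$, and hence $\Pi_\alpha H(q-\theta_0)=O(\alpha^3)$. It follows that

$$-2\alpha^{-k-2}H^k\Pi_\alpha g\longrightarrow(\Pi_0H_1)^{k+1}\mathbf e\qquad(\alpha\to0). \tag{5}$$

Now $\Gamma\xi=\sqrt\lambda\,\Xi\xi+\Phi^\top(\partial_\xi\Phi)e$. Thus $\Pi\Gamma=\sqrt\lambda\,\Pi\Xi$ and $\Gamma^\top e=2\sqrt\lambda\,\Xi^\top e$, which gives

$$(\Pi_0H_1)^{2j}\mathbf e=\big(2\lambda^j(\Pi Q)^je,\ 0\big)\qquad(j\ge1).$$

By (1) and (5), each $(c,0)$ with $c\in\ker\Phi$ is a limit of vectors in $\mathcal K(q)$ as $\alpha\to0$.

*Step 2: short words generate the Krylov space.* By the chain rule, $\pi Z=\Lambda(\alpha,w)\,\partial_wG^0_w(q)$, where

$$\Lambda(\alpha,w)=\pi\big(D_pE_{\alpha,w}(\theta_0)\big)^{-1}DG_\infty^0\big(G^0_w(q)\big).$$

The map $G^0_\infty$ fixes $(c,u_0)$ for small $c\in\ker\Phi$, so $\Lambda(0,0)(c,0)=c$. By Step 1 we can fix a small $\alpha>0$ with $\Lambda(\alpha,0)\mathcal K(q)=\ker\Phi$. Continuity of finitely many spanning vectors then gives $\eta_0>0$ such that

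$$\Lambda(\alpha,w)\,\mathcal K(G^0_w(q))=\ker\Phi\qquad\text{for all }w\in[0,\eta_0]^P. \tag{6}$$

Decrease $\eta_0$ so that $\eta_0\|\nabla^2\ell\|<1$ at all these points $G^0_w(q)$.

For a word $w$ of any length, let $V(w)$ be the range of $\partial_wG^0_w(q)$. If $g'$ and $H'$ are the gradient and Hessian at $G^0_w(q)$, appending a step $\eta$ gives

$$V(w,\eta)=(I-\eta H')V(w)+\mathbb Rg'.$$

Start with the empty word, and append steps from $(0,\eta_0)$ for as long as one of them increases the dimension. This stops after at most $P$ steps. At that point $(I-\eta H')^{-1}g'\in V(w)$ for every $\eta\in(0,\eta_0)$. Expanding in powers of $\eta$ gives $\mathcal K(G^0_w(q))\subset V(w)$.

Pad $w$ with zeros to length $P$. This leaves $G^0_w$ unchanged and does not shrink $V(w)$. By (6), $\pi Z(\alpha,w)$ is onto.

*Step 3: moving the word into $\mathcal I^P$.* The determinant of $(\pi Z)(\pi Z)^\top$ on $\ker\Phi$ is analytic on the product of an interval around $\alpha=0$ and an open cube containing $[0,\eta_+]^P$. By Step 2 it is not identically zero. It is therefore nonzero at some point whose word $w^*$ is interior to $\mathcal I^P$. For this $w^*$ it vanishes at $\alpha=0$ to at most some finite order $\nu$. Cramer's rule gives the right inverse. ∎

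### B.4 Cancellation and proof of Proposition 7

For a map $T$ put $\bar T=\tau T\tau$. Define

$$T_0=E_{\alpha,w^*},\qquad T_{k+1}=\bar T_k\circ T_k.$$

By (4), $T_k$ is a composition of $2^k$ excursions $E_{\pm\alpha,w^*}$. The signs form the Thue–Morse sequence, and the first map applied is $E_{\alpha,w^*}$. For each fixed $k$ we claim that

$$T_k=\mathrm{id}+O(\alpha),\qquad \bar T_k-T_k=O(\alpha^{k+1}) \tag{7}$$

near $\theta_0$. By analyticity, such bounds also hold for derivatives in $p$.

The first bound and the case $k=0$ follow from (4). For the induction step, write $T_k=\mathrm{id}+X$ and $\bar T_k=T_k+\Delta$. Then

$$\bar T_{k+1}-T_{k+1}=T_k\circ\bar T_k-\bar T_k\circ T_k=(X\circ\bar T_k-X\circ T_k)+(\Delta-\Delta\circ T_k).$$

Both terms are $O(\alpha^{k+2})$, which proves (7).

Take $T=T_{2\nu}$. Since $\tau\theta_0=\theta_0$, (7) shows that the $a$-component of $T(\theta_0)$ is $O(\alpha^{2\nu+1})$. It also gives $\tau DT(\theta_0)\tau-DT(\theta_0)=O(\alpha^{2\nu+1})$, so the off-diagonal blocks of $DT(\theta_0)$ have that order.

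Now let the word in the first excursion vary:

$$\Theta(p,w)=T\circ E_{\alpha,w^*}^{-1}\circ E_{\alpha,w}(p),\qquad \Psi(w)=\pi\Theta(\theta_0,w).$$

The inverse cancels the first factor of $T$, so $\Theta$ is still a composition of $4^\nu$ excursions. We have $\Psi(w^*)=O(\alpha^{2\nu+1})$ and $D\Psi(w^*)=\pi DT(\theta_0)Z$, where $Z=Z(\alpha,w^*)$ is bounded.

Excursions preserve $F$, so $DF(\theta_0)Z=0$. This says that the $a$-component of $Z$ equals $\pi Z$. Hence

$$D\Psi(w^*)=(I+O(\alpha))\,\pi Z+O(\alpha^{2\nu+1}),$$

where the first factor acts on $\ker\Phi$. By Lemma 10, $D\Psi(w^*)$ has a right inverse $\Upsilon$ of norm $O(\alpha^{-\nu})$.

Consider $\psi(z)=\Psi(w^*+\Upsilon z)$ on the ball $\|z\|\le\alpha^{2\nu+1/2}$ in $\ker\Phi$. The second derivatives of $\Psi$ are bounded uniformly in $\alpha$, so

$$\psi(0)=O(\alpha^{2\nu+1}),\qquad D\psi(z)=I+O(\alpha^{1/2}).$$

For small $\alpha$, the map $z\mapsto z-\psi(z)$ is a contraction of this ball into itself. Its fixed point gives an interior point $w^\circ$ of $\mathcal I^P$ with $\Psi(w^\circ)=0$ and $D\Psi(w^\circ)$ onto.

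Fix such an $\alpha<R'$, so small that all $4^\nu$ excursions start in $B_{R'}(\theta_0)$ whenever $p\in B_{R'/2}(\theta_0)$ and $w\in\mathcal I^P$. By the implicit function theorem there is $\rho\in(0,R'/2)$ such that

$$\pi\Theta(p,w)=z$$

has a solution $w\in\mathcal I^P$ whenever $\|p-\theta_0\|\le\rho$, $z\in\ker\Phi$ and $\|z\|\le\rho$. None of these choices depends on $\kappa$.

For large $\kappa$, the run with constant rate $\eta_-$ is admissible and has a limit $p=\theta_0+O(1/\kappa)$. Use this $p$ and $z=\Pi c/\kappa$. By Lemma 9, the point $(a,u)=\Theta(p,w)$ lies in $\mathcal M_\kappa$. It satisfies $\|u-u_0\|\le R$ and

$$\Pi(\kappa a-c)=0,\qquad \Phi(u)(\kappa a-c)=(\Phi-\Phi(u))c.$$

The map $\xi\mapsto(\Pi\xi,\Phi(u)\xi)$ from $\mathbb R^m$ to $\ker\Phi\times\mathbb R^n$ has a uniformly bounded inverse for $u$ near $u_0$. Thus $\|\kappa a-c\|\le CR\|c\|$, with $C$ independent of $R$. Choose $R$ at the outset so that $CR<\varepsilon$. Since $c\ne0$, any admissible run whose limit is close enough to $(a,u)$ proves Proposition 7. ∎

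### B.5 ReLU networks satisfy the criterion

**Lemma 11.** *Condition (1) holds for almost every $u_0$ satisfying Assumptions 2–4.*

*Proof.* There are finitely many activation patterns on the training set. Fix one, and extend $\Phi(u)$ to all $u$ as the polynomial obtained by freezing the gates at that pattern. Let $\Omega$ be the open set on which $\Phi(u)$ has rank $n$ and $\Phi(u)\Phi(u)^\top$ has a simple top eigenvalue. In this proof, $\Phi,v,e,\Pi,Q$ are evaluated at a variable $u\in\Omega$.

Both $\langle v,y\rangle^2$ and the Gram determinant of the vectors $(\Pi Q)^ke$, $1\le k\le m-n$, are real analytic on $\Omega$. Neither depends on the sign of $v$. The zero set of a nonzero analytic function on a connected open set has measure zero. It therefore suffices to show that neither function vanishes identically on the component of any $u_0$ that has this pattern and satisfies the assumptions. Along the paths below, $\Phi$ keeps rank $n$ and $\Phi\Phi^\top$ keeps positive entries, so the paths stay in $\Omega$.

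Let $U_k$ and $V_j$ be the rows of $W_{L-2}$ and $W_{L-1}$, and put $z_i=h_{L-3}(x_i)$. With frozen gates $\chi'_{ik},\chi_{ij}\in\{0,1\}$, the last two hidden layers are

$$Y_{ik}=\chi'_{ik}\langle U_k,z_i\rangle,\qquad \Phi_{ij}=\chi_{ij}(YV_j)_i.$$

A superscript $0$ denotes the value at $u_0$. By Assumption 3, $Y^0$ has rank $n$.

*The labels.* Choose $i$ with $y_i\ne0$. Since $Y^0$ is onto, a continuous change of the $V_j$ multiplies all rows of $\Phi$ except the $i$-th by $t\in(0,1]$. As $t\to0$, the vector $v$ tends, up to sign, to the $i$-th basis vector. Thus $\langle v,y\rangle^2\to y_i^2>0$.

*The span.* We may assume $m>n$. Choose a set $J'$ of $n$ independent columns of $Y^0$. Each neuron $j\notin J$ is active on some training input. Assign to it a neuron $k(j)\notin J'$ of layer $L-2$ that is active on the same input. By Assumption 4, each of these $m-n$ neurons has at least $m-n$ candidates, so the $k(j)$ can be chosen distinct.

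Deform the weights in five stages.

1. For $j\in J$, move $V_j$ linearly to a vector supported on $J'$, keeping $Y^0V_j$ fixed.
2. Shrink $V_j$ to zero for $j\notin J$.
3. Shrink $U_k$ to zero for $k\notin J'$.
4. For $j\notin J$, raise entry $k(j)$ of $V_j$ to a value $t_j>0$.
5. Set $U_{k(j)}=sU^0_{k(j)}$, with $s>0$ small.

Stages 1, 3 and 4 do not change $\Phi$. At the end, the columns in $J$ are still the original $\Phi_J$. Column $j\notin J$ is $st_j\psi_j$, where $(\psi_j)_i=\chi_{ij}Y^0_{ik(j)}$. Each $\psi_j$ is nonnegative and nonzero.

We fix the $t_j$ and let $s\to0$. Let $\hat\lambda$ and $\hat v$ be the top eigenvalue and the positive unit eigenvector of $\Phi_J\Phi_J^\top$. Then $\lambda=\hat\lambda+O(s^2)$ and $v=\hat v+O(s^2)$. For $j\notin J$ define

$$\beta_j=\langle\hat v,\psi_j\rangle>0,\qquad d_j=\sum_i\hat v_i\,\chi_{ij}\,\chi'_{ik(j)}\,z_i.$$

Since $\langle U^0_{k(j)},d_j\rangle=\beta_j$, we have $d_j\ne0$.

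The matrix $Q$ is the Gram matrix of the rows of $\Xi$. Up to $O(s^2)$, these rows have the following form.

- A row $j\in J$ does not depend on $(t_j)$. It is supported on the coordinates of $V_j$, of the $U_k$ with $k\in J'$, and of the layers below $L-2$.
- A row $j\notin J$ has a component in $V_j$ that does not depend on $(t_j)$, the component $t_jd_j$ in $U_{k(j)}$, and $st_j$ times a fixed vector in the layers below $L-2$. Its other components vanish.

Consequently, for distinct $j,j'\notin J$ and for $j''\in J$,

$$Q_{jj}=q_j+O(s),\qquad Q_{jj'}=O(s^2),\qquad Q_{jj''}=st_jC_{jj''}+O(s^2),$$

where $q_j=C_j+t_j^2\|d_j\|^2$. Here and below, indexed constants $C$ are independent of $s$ and $(t_j)$. The $J$-block of $Q$ and the $J$-part of $e$ have limits independent of $(t_j)$. For $j\notin J$ we have $e_j=st_j\beta_j/\sqrt{\hat\lambda}+O(s^2)$.

For any $\xi\in\mathbb R^m$ and $j\notin J$,

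$$(\Pi\xi)_j=\xi_j-st_j\,\psi_j^\top(\Phi\Phi^\top)^{-1}\Phi\xi.$$

Applying this to $\xi=Qe$ gives

$$s^{-1}(\Pi Qe)_j\longrightarrow b_j:=\frac{\beta_j\|d_j\|^2}{\sqrt{\hat\lambda}}\,t_j^3+C_j't_j.$$

The $J$-coordinates of $\Pi Qe$ are $O(s^2)$, because $\Phi\Pi=0$ and $\Phi_J$ is invertible. Finally, $\Pi Q$ tends to the diagonal matrix with entries $0$ on $J$ and $q_j$ outside $J$. Therefore

$$s^{-1}(\Pi Q)^ke\longrightarrow\big(0,\ (q_j^{\,k-1}b_j)_{j\notin J}\big).$$

Choose the $t_j$ so that all $b_j$ are nonzero and all $q_j$ are distinct. By the Vandermonde determinant, the limits for $1\le k\le m-n$ are linearly independent. The Gram determinant is thus nonzero for small $s>0$. ∎

By Lemma 11, Proposition 7 applies. For the run it provides,

$$\|f(\theta_\infty,\cdot)-f_c\|_\infty\le C\big(\|\kappa a_\infty-c\|+\|c\|\,\|u_\infty-u_0\|\big)\le2C\varepsilon\|c\|,$$

with $C$ independent of small $\varepsilon$. Decreasing $\varepsilon$ proves Theorem 5(b). ∎

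**Remark.** Depth three is necessary. At depth two, with frozen gates, the incoming and outgoing weights of a neuron evolve by a linear map shared by all neurons with the same activation pattern. Each $a_j$ is therefore a linear function of the neuron's initial weights, with one function per pattern. So $a$ stays in a fixed subspace of dimension at most $2^nn_{in}$, whatever the width.

## Appendix C. Gaussian initialization

**The assumptions.** The functions $w\mapsto\sigma(\langle w,x_i\rangle)$ are linearly independent, since their kinks lie on distinct hyperplanes. By the law of large numbers for their Gram matrix, the vectors $h_1(x_i)$ are independent with probability tending to one.

Suppose the nonnegative vectors $h_{l-1}(x_i)$ are independent. Conditionally on them, the preactivation vectors of the neurons in layer $l$ are independent nondegenerate Gaussians in $\mathbb R^n$ with nonnegative correlations. By Slepian's inequality, each is entrywise positive with probability at least $2^{-n}$. Almost surely no entry is zero and any $n$ of these vectors are linearly independent. Hence, with probability tending to one, layer $l$ has $n$ neurons whose activations form an invertible matrix with positive entries. Induction on $l$ gives Assumptions 2 and 3.

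Given a nonzero input to layer $L-2$, its neurons are active independently with probability $1/2$. This gives Assumption 4 with probability tending to one when $m_{L-2}\ge3m_{L-1}$ and $m_{L-2}\to\infty$. The exceptional set in Theorem 5 has Gaussian measure zero.

**Proof of Corollary 6(i).** We use Hanin's theorem [20, Theorem 1.2]. For fixed $m_{L-1}$, as the earlier widths tend to infinity, the preactivations of layer $L-1$ converge weakly in $C(\mathbb S,\mathbb R^{m_{L-1}})$ to independent copies of a centered Gaussian process $g_{L-1}$. Here $g_1$ is a Gaussian linear function, and

$$\mathbb E\,g_{l+1}(x)g_{l+1}(x')=2\,\mathbb E\,\sigma(g_l(x))\sigma(g_l(x')).$$

The support $\mathcal S_l$ of $g_l$ is the closed subspace of $C(\mathbb S)$ annihilated by all continuous linear functionals of variance zero. By the recursion, a functional of variance zero for $g_{l+1}$ annihilates $\sigma(\mathcal S_l)$. Thus $\sigma(\mathcal S_l)\subset\mathcal S_{l+1}$. The identity $g=\sigma(g)-\sigma(-g)$ then gives $\mathcal S_l\subset\mathcal S_{l+1}$. Averaging $\sigma(\langle w,x\rangle)$ over unit vectors $w$ shows that $\mathcal S_2$ contains the constants. So $\mathcal S_{L-1}$ contains all affine functions.

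Let $\mathcal V$ be the span of the functions $\sigma(g)$ with $g$ affine and $g(x_1)>0$. It contains the positive affine functions, and hence all affine functions. The same identity shows that it contains $\sigma(g)$ for every affine $g$ with $g(x_1)\ne0$. The span of $\sigma(g)$ over all affine $g$ is dense in $C(\mathbb S)$ [21], so $\mathcal V$ is dense too.

Evaluation at the training inputs therefore maps $\mathcal V$ onto $\mathbb R^n$. Approximate $f^\star$ in $\mathcal V$ and correct the training values using a fixed right inverse of this map. This gives an exact interpolant $\sum_{s=1}^kc_s\sigma(g^{(s)})$ within $\zeta/4$ of $f^\star$. By adding terms with zero coefficients, we may assume that the vectors $(\sigma(g^{(s)}(x_i)))_{i\le n}$ span $\mathbb R^n$.

There is then an open neighbourhood of $(g^{(1)},\dots,g^{(k)})$ in $C(\mathbb S)^k$ in which every function is positive at $x_1$ and every tuple yields, after a small change of coefficients, an exact interpolant within $\zeta/2$ of $f^\star$. This neighbourhood has positive probability under $k$ independent copies of $g_{L-1}$. Under the limiting law, the probability that some $k$ of the $m_{L-1}$ preactivations form such a tuple tends to one as $m_{L-1}\to\infty$. The event is open, so weak convergence transfers the lower bound on its probability to sufficiently large earlier widths.

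With probability at least $1-\delta$, Theorem 5 therefore applies and there is $c$ with $\Phi c=y$ and $\|f_c-f^\star\|_\infty\le\zeta/2$. Theorem 5(b), with $\min(\varepsilon,\ \zeta/(4\|c\|))$ in place of $\varepsilon$, completes the proof. ∎
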